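# The Limits of the Poisson Midpoint Method: Optimal Unadjusted Simulation of Langevin Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson Midpoint Method of Kandasamy and Nagaraj reproduces the trajectory law of small step-size Langevin Monte Carlo (LMC) with quadratically fewer gradient calls. We determine how far this speed-up can be pushed. We consider every sampler that forms its queries and output from Gaussian noise and past gradients using arbitrary, possibly random, scalar coefficients. For overdamped dynamics in $\mathbb R^d$ over unit time, reaching KL divergence $\epsilon^2$ takes $\tilde\Theta((d/\epsilon)^{2/3})$ gradient calls. The best possible speed-up is therefore cubic. The lower bound holds for one explicit potential with condition number 3, and it rises to $\tilde\Omega(d/\epsilon^2)$ if the coefficients are not random. For underdamped dynamics the answer is $\Theta((d/\epsilon)^{2/5})$ when $\epsilon\ge d^{-1/4}$. Both rates are attained by a new multiscale midpoint scheme with three gradient calls per step.

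## 1 Introduction

LMC is the Euler-Maruyama discretization of Langevin dynamics. It uses one gradient per step, so a small step-size is expensive.

Kandasamy and Nagaraj [1] showed that most of these gradients can be skipped. Their Poisson Midpoint Method (PLMC) replaces $K$ small steps by one step of size $\alpha$, with two gradient calls on average. In the overdamped case, they bound the KL divergence to the LMC trajectory after $T$ steps by roughly $KL^4\alpha^4d^2T$, where $L$ is the smoothness constant. They state this for the coarse iterates, but their proof controls all $KT$ intermediate iterates. Since whole trajectories are compared, no mixing assumption is needed, and total variation guarantees for LMC transfer to PLMC. In this way $N$ steps of LMC are simulated with about $\sqrt N$ calls.

We ask whether a different choice of midpoints, weights or noise can do better. At the same accuracy, and for fixed dimension, about $N^{1/3}$ calls suffice. No choice does better, up to logarithms.

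### 1.1 Prior Work

Randomized midpoints were introduced to sampling in [2], and the analysis in [1] builds on [3]. Later works sharpen the guarantees for the last iterate under log-concavity or isoperimetry [4, 5]. Path-space KL bounds for midpoint schemes appear in [6].

The lower bound of [7] concerns the strong error, where the sampler must follow a prescribed Brownian path. It does not constrain approximation in law [4].

The closest lower bounds are those of Chen, Chewi, Lu and Zhang [8], which concern the Wasserstein bias of specific midpoint schemes, including PLMC. They observe that a midpoint shared by all coordinates makes the coordinates dependent. We exploit the same effect for arbitrary coefficients.

Two recent results explain the scope of our question. A single sample from a well-conditioned target needs only $d^{o(1)}$ queries [9], so our bounds cannot extend to last-iterate sampling by general algorithms. Rejection sampling on path space simulates the underdamped diffusion at cost $\tilde O(d^{1/3})\,\mathrm{polylog}(1/\epsilon)$ [10]. Our bounds quantify what is lost without such a correction step.

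Several ingredients are borrowed. Our model follows oblivious first-order methods in optimization [11]. Cosine perturbations of a Gaussian appear in [12] and oscillatory targets in [8]. Bumps with random signs go back to [13] and are related to the construction in [7]. Randomized telescoping sums come from unbiased multilevel estimation [14].

### 1.2 Our Contributions

**(1)** We prove a lower bound of $\tilde\Omega((d/\epsilon)^{2/3})$ calls for overdamped trajectories (Theorem 1). It assumes no consistency, stability or causality of the sampler. The exponent $d^{2/3}$ persists at constant total variation distance.

**(2)** We prove a lower bound of $\Omega((d/\epsilon)^{2/5})$ for underdamped trajectories when $\epsilon\ge d^{-1/4}$, and a weaker polynomial bound for smaller $\epsilon$ (Theorem 2).

**(3)** We give the Dyadic Midpoint Method, whose error bound has no factor $K$ and matches both lower bounds (Theorems 3 and 4).

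**(4)** For PLMC itself, we show that the term $L^4\alpha^4d^2T$ is necessary, up to logarithms, even for the coarse iterates (Proposition 1).

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm or the length of an interval, and $\|\cdot\|_{\mathsf F}$ for the Frobenius norm. For a random vector $Y$, $\|Y\|_p$ is the $L^p$ norm of $|Y|$, and $\|Y\|_{\mathsf{sg}}=\inf\{s:\mathbb E e^{|Y|^2/s^2}\le2\}$. The constants $c,C>0$ may change from line to line. They are universal, except that in the underdamped case they may depend on $\gamma/\sqrt L$. A tilde on $O,\Omega,\Theta$ hides logarithms.

## 2 Problem Setup

Let $F:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient and a global minimizer $x^*$, and put $b=-\nabla F$. Fix a horizon $\tau$ and a step-size $\eta\ge0$. Let $\underline t=\eta\lfloor t/\eta\rfloor$, with $\underline t=t$ if $\eta=0$.

**Overdamped Langevin Monte Carlo.** The process is
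$$dX_t=b(X_{\underline t})\,dt+\varsigma\,dB_t,\qquad\varsigma=\sqrt2 .$$
We write $U_t=X_t$ for its position.

**Underdamped Langevin Monte Carlo.** Here $X_t=(U_t,V_t)$, and
$$dU_t=V_t\,dt,\qquad dV_t=-\gamma V_t\,dt+b(U_{\underline t})\,dt+\varsigma\,dB_t,\qquad\varsigma=\sqrt{2\gamma}.$$

At multiples of $\eta$ these are the LMC iterates, and for $\eta=0$ they are the diffusions. We write $Q$ for the law of $(X_t)_{t\le\tau}$ and $P$ for the law of a sampler's output. Our upper bounds hold for the continuous paths. When $\eta>0$, our lower bounds use only the values at multiples of $\eta$.

### 2.1 Technical Notes

**Definition 1 (span sampler).** The sampler first draws a seed $\theta$ whose law does not depend on $F$. The seed fixes:

- an integer $n_\theta$, scalars $a_{ij}$, and continuous scalar functions $w_i(t)$;
- the law of a jointly Gaussian family $(\xi_1,\dots,\xi_{n_\theta},(\Xi_t)_{t\le\tau})$ of vectors in $\mathbb R^d$, with $\Xi$ continuous.

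The means are scalar multiples of the initial point $X_0$. After centering, the $d$ coordinates of the family are i.i.d. The queries and the output are
$$Y_i=\xi_i+\sum_{j<i}a_{ij}\nabla F(Y_j),\qquad X_t=\Xi_t+\sum_{i\le n_\theta}w_i(t)\nabla F(Y_i).$$
In the underdamped case, both $U_t$ and $V_t$ have this form, and the means are scalar combinations of $U_0$ and $V_0$. The *cost* is $\mathbb E n_\theta$.

The class contains LMC, randomized and Poisson midpoints, and the scalar variance corrections used in [1]. It also contains explicit stochastic Runge-Kutta and multistep schemes, Picard iterations, and finite-difference Hessian-vector products. It excludes accept-reject steps, state-dependent step-sizes and general matrix coefficients.

**Scaling.** Rescaling space and time preserves the class of span samplers. We may therefore take $L=3/2$ in the proofs.

**The Poisson Midpoint Method.** Let $\alpha=K\eta$. One overdamped step of PLMC from $x$ returns
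$$\hat X_K+\alpha\sum_{i=0}^{K-1}H_i\big(b(\hat X_i)-b(x)\big),\qquad \hat X_i=x+i\eta\,b(x)+\sqrt{2\eta}\sum_{l<i}Z_l .$$
The $Z_l$ are independent standard Gaussians. The $H_i\in\{0,1\}$ have mean $1/K$ and are independent of the Gaussians. This covers both options in [1].

### 2.2 The Dyadic Midpoint Method

Let $\alpha=K\eta$, where $K\ge2$ is a power of two. If $\eta=0$, let $\alpha>0$ be arbitrary and $K=\infty$. Define
$$\beta_0=L\alpha\sqrt d\ \ \text{(overdamped)},\qquad\beta_0=L\alpha^{3/2}\sqrt{d/\gamma}\ \ \text{(underdamped)}.$$
Assume $\beta_0<1$, and let $J=\min\{\log_2K,\lceil\log_2\beta_0^{-2}\rceil\}$. Let $\mathcal D$ consist of the intervals $[i\alpha2^{-\ell},(i+1)\alpha2^{-\ell})\subset[0,\alpha)$ with $i$ odd and *level* $\ell\in\{1,\dots,J\}$. One step, with time measured from its start, is as follows.

**Step 1:** Draw $I\in\mathcal D$ with probability $p_I\propto|I|^{5/4}$. Let $t_I$ be its left endpoint.

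**Step 2:** Run the dynamics up to time $t_I$, with $b(U_{\underline t})$ replaced by $b(U_0)$.

**Step 3:** Compute $\Delta_I=b(U_{t_I})-b(U_{t_I-|I|})$.

**Step 4:** Continue up to time $\alpha$, with $b(U_{\underline t})$ replaced by $b(U_0)+p_I^{-1}\Delta_I\mathbf 1_I(t)$.

This is a span sampler with at most three calls per step.

## 3 Main Results

Let $\mathcal F$ be the set of potentials with $\frac L3\mathbf I\preceq\nabla^2F\preceq L\mathbf I$ and minimizer $0$. Throughout, $d\ge2$ and $n$ is a positive integer.

**Theorem 1 (overdamped lower bound).** Let $\bar\tau=L\tau\ge1$, $n\ge\bar\tau^{4/3}$, $\Lambda=\log(en/\bar\tau)$, and $0\le\eta\le c\tau/(n\Lambda)$. There is an $F\in\mathcal F$ such that every span sampler of cost at most $n$, started at $X_0=0$, satisfies the following.

(a) $\displaystyle\mathsf{KL}(P\|Q)\ge c\min\Big\{1,\frac{\bar\tau^4d^2}{n^3\Lambda^4}\Big\}$.

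(b) If the seed is deterministic, then $\displaystyle\mathsf{KL}(P\|Q)\ge c\min\Big\{1,\frac{\bar\tau^2d}{n\Lambda^2}\Big\}$.

(c) If $d\ge C\max\{n,\ n^{3/2}\Lambda^2/\bar\tau^2\}$, then $\mathsf{TV}(P,Q)\ge0.9$.

The potential does not depend on the sampler, so the coefficients may be tuned to it. Up to logarithms, part (b) matches the usual Girsanov bound for LMC with $n$ steps. Any polynomial speed-up on trajectories therefore requires random coefficients.

**Theorem 2 (underdamped lower bound).** Let $\tau\ge L^{-1/2}$, $s=\min\{1,d/n^2\}$, and $0\le\eta\le cs/(n\sqrt L)$. Start from $U_0=0$ and $V_0=\sqrt{d/2}\,(1,1,0,\dots,0)$. For every span sampler of cost at most $n$, there is an $F\in\mathcal F$ with
$$\mathsf{KL}(P\|Q)\ge c\min\{1,\ s^6d^2/n^5\}.$$

This initial point has norm $\sqrt d$, so it satisfies the initialization assumption of [1].

In the next two theorems, $P$ is the path law of $T$ steps of the Dyadic Midpoint Method, $\tau=\alpha T$, and $\beta_0\le c$. The potential need not be convex.

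**Theorem 3 (overdamped upper bound).** For any initial law,
$$\mathsf{KL}(P\|Q)\le CL^4\alpha^4d^2T\,(1+L^3\alpha^3T)+CL^5\alpha^5\,\mathbb E\big(F(X_0)-F(x^*)\big)^2 .$$

**Theorem 4 (underdamped upper bound).** For any initial law,
$$\mathsf{KL}(P\|Q)\le\frac{CL^4\alpha^6}{\gamma^2}\sum_{t=0}^{T-1}\mathbb E_P\big(d+|V_{t\alpha}|^2+\alpha^2|\nabla F(U_{t\alpha})|^2\big)^2 .$$
If $\tau\le2L^{-1/2}$, $U_0=x^*$ and $|V_0|\le\sqrt d$, the right side is at most $CL^3\alpha^6d^2T$.

Let $n^*$ be the least cost of a span sampler with $\mathsf{KL}(P\|Q)\le\epsilon^2$ for every $L$-smooth $F$ minimized at $0$. The initial points are those of Theorems 1 and 2. Let $N=\tau/\eta\in\mathbb N\cup\{\infty\}$.

**Corollary 1.** Let $\epsilon\le c$.

- *Overdamped.* Suppose $1\le\bar\tau\le(d/\epsilon)^4$ and $N\ge n_0:=\bar\tau^{4/3}(d/\epsilon)^{2/3}$. Then
$$\frac{c\,n_0}{\log^{4/3}(d/\epsilon)}\le n^*\le Cn_0 .$$
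- *Underdamped.* Suppose $\tau=L^{-1/2}$, $\epsilon\ge d^{-1/4}$ and $N\ge n_0:=(d/\epsilon)^{2/5}$. Then $c\,n_0\le n^*\le Cn_0$.

**Cubic Speed-up.** Table 1 uses the numbers of LMC steps considered in [1]. In the overdamped case, PLMC uses $d^{1/4}N^{1/2}$ calls, and the optimum is $(dN)^{1/3}$.

*Table 1: Calls needed to match $N$ steps of LMC to KL divergence $\epsilon^2$, with $L,\tau,\gamma$ constant and logarithms omitted.*

| Dynamics | LMC steps $N$ | PLMC [1] | Dyadic midpoint | Lower bound for span samplers |
|---|---|---|---|---|
| Overdamped | $d/\epsilon^2$ | $d^{3/4}/\epsilon$ | $(d/\epsilon)^{2/3}$ | $(d/\epsilon)^{2/3}$ |
| Underdamped | $\sqrt d/\epsilon$ | $d^{5/12}/\sqrt\epsilon$ | $(d/\epsilon)^{2/5}$ | $(d/\epsilon)^{2/5}$ for $\epsilon\ge d^{-1/4}$ |

The proof of Theorem 1 inspects the output at $Cn$ times. For PLMC the coarse iterates already suffice.

**Proposition 1.** Let $L\alpha\le c$, $K\ge C\log\frac1{L\alpha}$ and $X_0=0$. There is an $F\in\mathcal F$ for which the overdamped PLMC iterates $X^{\mathsf P}_t$ satisfy
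$$\mathsf{KL}\big(\mathsf{Law}(X^{\mathsf P}_t)_{t\le T}\,\big\|\,\mathsf{Law}(X_{t\alpha})_{t\le T}\big)\ge c\min\Big\{1,\frac{L^4\alpha^4d^2T}{\log^4\frac1{L\alpha}}\Big\}.$$

## 4 Proof Sketch

**Sketch for Theorem 1.** We use a product potential, so the output coordinates are i.i.d. given the seed. Each coordinate path is a Gaussian process plus an independent term in a space of dimension $O(n)$. A Langevin path is not close to such a space. Hence the Gaussian part must have variance at least of order $\tau/n$ at a constant fraction of times.

We add to the potential a ripple of frequency $\omega\approx\sqrt{n/\tau}$ and height $\omega^{-2}$. The true marginals show this ripple, and the Gaussian part erases it. Thus most seeds produce a bias in many statistics. Averaging over seeds can hide the bias in one coordinate, but its square reappears as a correlation between coordinates.

**Sketch for Theorem 2.** A fast particle crosses $4n$ regions whose forces have random signs. Given the seed, the mean output lies in a space of dimension about $n$ that does not depend on the signs. The same correlation argument then applies.

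**Sketch for Theorems 3 and 4.** As in [1], an unbiased drift makes the first-order error vanish. PLMC applies each correction during one small step, and this is the source of the factor $K$ in its bound. We spread each correction over an interval as long as the increment that it measures. The second-order errors within a level are martingale differences, and their sum decays geometrically with the level.

## 5 Conclusion

For span samplers, the optimal speed-up on overdamped trajectories is cubic, and three calls per step attain it. Two gaps remain. The overdamped bounds differ by a factor $\log^{4/3}(d/\epsilon)$. The underdamped bounds match only for $\epsilon\ge d^{-1/4}$, and the lower bound uses a worst-case initial velocity. We do not know the optimal underdamped rate for smaller $\epsilon$ or for a Gaussian initial velocity.

## A The Cost of a Shared Seed

We use Pinsker's inequality and the Donsker-Varadhan inequality
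$$\mathsf{KL}(P\|Q)\ge\mathbb E_P\phi-\log\mathbb E_Qe^\phi.\tag{1}$$

**Lemma 1.** Let $S,S'\in\mathbb R^m$ be functions of the trajectory. Suppose that:

- under $Q$ they are i.i.d., and $\mathbb E e^{\langle v,S\rangle}\le e^{|v|^2/2}$ for all $v$;
- under $P$, given $\theta$, they are i.i.d. and integrable.

Put $D=\mathbb E\,|\mathbb E_P[S\mid\theta]|^2$. Then $\mathsf{KL}(P\|Q)\ge\frac14\min\{1,D^2/m\}$.

*Proof.* Let $Z\sim\mathcal N(0,\mathbf I_m)$ be independent of $S'$. For $|\lambda|\le1/2$,
$$\mathbb E_Qe^{\lambda\langle S,S'\rangle}\le\mathbb E_Qe^{\lambda^2|S'|^2/2}=\mathbb E_Qe^{\lambda\langle Z,S'\rangle}\le\mathbb Ee^{\lambda^2|Z|^2/2}\le e^{\lambda^2m}.$$
We may assume the divergence is finite. Then $\langle S,S'\rangle$ is $P$-integrable, with mean $D$. By (1), $\mathsf{KL}(P\|Q)\ge\lambda D-\lambda^2m$. Take $\lambda=\min\{D/(2m),1/2\}$. ∎

## B Proof of Theorem 1

### B.1 The Hard Potential

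Take $L=3/2$. Let $C_0$ be a large integer, and set
$$\delta=10^{-4},\qquad m=C_0n,\qquad h_0=\frac\tau m,\qquad\omega^2=\frac8{\delta h_0}\log\frac1{h_0}.$$
Define
$$F(x)=\sum_{i=1}^df(x_i),\qquad f(x)=\frac{x^2}2-\frac{\cos\omega x}{2\omega^2}.$$
Since $f'(0)=0$ and $f''\in[1/2,3/2]$, we have $F\in\mathcal F$.

Once $C_0$ is fixed, $\omega^2$ is of order $n\Lambda/\tau$. We choose $c$ so that the hypothesis on $\eta$ gives $\eta\omega^2\le1$. Let $h$ be $h_0$ rounded down to a multiple of $\eta$, or $h=h_0$ if $\eta=0$. Then $h_0/2\le h\le h_0\le1/C_0$.

Below, $o(\cdot)$ refers to $C_0\to\infty$ and is uniform in all other parameters. We have
$$mh^4\le1,\qquad\omega^2h\to\infty,\qquad\omega^{3/2}h=o(1),\qquad e^{-\delta\omega^2h/2}\le h_0^2=o(\omega^{-2}).\tag{2}$$

For $\eta>0$, put $k=h/\eta$, $\rho=1-\eta$ and $v_i=2\eta\sum_{l<i}\rho^{2l}$. Then $i\eta\le v_i\le2i\eta$ for $i\le k$, and $v_i\le2$ for all $i$. Unrolling one coordinate of LMC started at $x$ gives
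$$X_{i\eta}=\rho^ix+\sqrt{v_i}\,Z+r,\qquad Z\sim\mathcal N(0,1),\qquad|r|\le\frac{\min\{i\eta,1\}}{2\omega}.\tag{3}$$
For $\eta=0$, the same decomposition holds at time $t$, with $t$, $e^{-t}$ and $1-e^{-2t}$ in place of $i\eta$, $\rho^i$ and $v_i$. In that case we read $\rho^k=e^{-h}$ and $v_k=1-e^{-2h}$.

**Lemma 2.** Let $g(x)=\mathbb E[\cos\omega X_h\mid X_0=x]$ for one coordinate of the target process. For large $C_0$, we have $|g|\le2\omega^{-2}$ everywhere, and $g(x)\ge\omega^{-2}/25$ for $|x|\le\sqrt\omega$.

*Proof.* Suppose $\eta>0$. The case $\eta=0$ follows by taking $\eta=h/k$ and $k\to\infty$.

Let $u_i(x)=e^{-\omega^2v_i/2}\cos(\omega\rho^ix)$. Integrating out the Gaussian noise of one step gives
$$\mathbb E[u_{i-1}(X_\eta)\mid X_0=y]=e^{-\omega^2v_i/2}\cos\big(\omega\rho^iy-\tfrac\eta2\rho^{i-1}\sin\omega y\big).$$
Expand the cosine around $\omega\rho^iy$ and telescope over $i$. With $W_i=X_{(k-i)\eta}$,
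$$g(x)=u_k(x)+\frac\eta2\sum_{i=1}^ke^{-\omega^2v_i/2}\Big(\rho^{i-1}\,\mathbb E\big[\sin(\omega W_i)\sin(\omega\rho^iW_i)\big]+O(\eta)\Big).$$
We have $\eta\sum_ie^{-\omega^2v_i/2}\le2\omega^{-2}$. By (2), $u_k$ and the terms with $i>k/2$ contribute $o(\omega^{-2})$. This proves the first claim.

Now let $i\le k/2$ and $|x|\le\sqrt\omega$. The product of sines equals
$$\tfrac12\cos\big(\omega(1-\rho^i)W_i\big)-\tfrac12\cos\big(\omega(1+\rho^i)W_i\big).$$
By (3), $\omega(1-\rho^i)\mathbb E|W_i|\le2\omega^{3/2}h$. So the first cosine has mean $1-o(1)$. Again by (3), the mean of the second is at most $e^{-\omega^2h/4}+h=o(1)$ in absolute value.

Finally, $\rho^{i-1}=1-o(1)$, and the indices $i\le1/(\eta\omega^2)$ alone give $\eta\sum e^{-\omega^2v_i/2}\ge1/(2e\omega^2)$. Hence $g(x)\ge(1-o(1))/(8e\omega^2)$, and $8e<25$. ∎

### B.2 The Test Statistics

For one coordinate of a trajectory, put $y_0=0$ and $y_j=X_{jh}$ for $1\le j\le m$. Define $\psi,\zeta\in\mathbb R^m$ by
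$$\psi_j=\cos\omega y_j-g(y_{j-1}),\qquad\zeta_j=\frac{y_j-\rho^ky_{j-1}}{\sqrt{v_k}}.$$
Call the coordinate *typical* if all of the following hold:

- $|\zeta|^2\le2m$;
- at most $m/4$ indices have $|\zeta_j|<1/4$;
- at most $\delta m$ indices have $|y_{j-1}|>\sqrt\omega$.

Primes denote a second coordinate. Let $\Psi=\langle\zeta,\zeta'\rangle^2$ if both coordinates are typical, and $\Psi=0$ otherwise.

**Lemma 3.** Under $Q$ the coordinates are i.i.d., and:

1. $\mathbb Ee^{\langle v,\psi\rangle}\le e^{|v|^2/2}$ for all $v$, and $\mathbb E\langle\psi,\psi'\rangle^2\le m$.
2. $Q(|y_j|>\sqrt\omega)\le C/\omega$, and a coordinate is typical with probability $1-o(1)$.
3. $\mathbb Ee^{\Psi/(Am)}\le2$ for a universal $A\ge1$ that does not depend on $C_0$.

*Proof.* The $\psi_j$ are martingale differences, and each lies conditionally in an interval of length 2. Hoeffding's lemma and orthogonality give item 1.

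By (3), $\mathbb Ey_j^2\le C$. Also $\zeta=Z+r$, where $Z\sim\mathcal N(0,\mathbf I_m)$ and $|r_j|\le\sqrt h/(2\omega)\le h$. Since $\mathbb P(|Z_1|<1/4)<1/5$, item 2 follows from Markov's inequality and the law of large numbers.

For item 3, write
$$\langle\zeta,\zeta'\rangle=\langle Z,\zeta'\rangle+\langle r,Z'\rangle+\langle r,r'\rangle .$$
Given a typical second coordinate, the first term is centered Gaussian with variance at most $2m$. Given the first coordinate, the second term is centered Gaussian with variance at most $m$. The third is at most $mh^2\le\sqrt m$ in absolute value, by (2). Thus $\|\sqrt\Psi\|_{\mathsf{sg}}\le C\sqrt m$. ∎

### B.3 The Structure of a Span Sampler

Here $\nabla F$ acts coordinatewise and $X_0=0$, so the output coordinates are i.i.d. given $\theta$. Put $\mu_\theta=\mathbb E_P[\psi\mid\theta]$. Call $\theta$ *regular* if $n_\theta\le100n$ and a coordinate is typical with conditional probability at least $1-\delta$.

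**Lemma 4.** For large $C_0$, every regular $\theta$ satisfies at least one of
$$\text{(A)}\quad|\mu_\theta|^2\ge\frac m{200^2\,\omega^4},\qquad\qquad\text{(B)}\quad\mathbb E_P[\Psi\mid\theta]\ge400Am .$$

*Proof.* Condition on $\theta$ and consider one coordinate. Let $\xi=(\xi_i)_{i\le n_\theta}$ and $\Xi=(\Xi_{jh})_{1\le j\le m}$. All gradient values are functions of $\xi$. The Gaussian vector $G=\Xi-\mathbb E[\Xi\mid\xi]$ is centered and independent of $\xi$. Therefore
$$y=G+W,\qquad W=\mathbb E[\Xi\mid\xi]+\sum_if'(Y_i)\,\big(w_i(jh)\big)_j .$$
The vector $W$ is independent of $G$ and lies in a fixed subspace of dimension at most $2n_\theta\le200n$. Set $G_0=0$.

*Case 1: at least $m/4$ indices have $\operatorname{Var}G_j\ge\delta h$.* For such $j$, (2) gives $|\mathbb E\cos\omega y_j|\le e^{-\delta\omega^2h/2}\le\omega^{-2}/100$. By Lemma 2,
$$-\mu_{\theta,j}\ge\omega^{-2}\Big(\frac3{100}-3P\big(|y_{j-1}|>\sqrt\omega\mid\theta\big)\Big).\tag{4}$$
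By regularity, these probabilities sum to at most $2\delta m$. Thus $\sum_j|\mu_{\theta,j}|\ge m/(200\omega^2)$, and Cauchy-Schwarz gives (A).

*Case 2: otherwise.* Let $\mathcal J$ be the set of $j\ge1$ for which both $G_{j-1}$ and $G_j$ have variance below $\delta h$. It has at least $m/2$ elements. Let $\zeta_{\mathcal J}$ be $\zeta$ with the entries outside $\mathcal J$ set to zero. This is a linear function of $y$. Since $v_k\ge h$, we have $\mathbb E|\zeta_{\mathcal J}(G)|^2\le4\delta m$. A typical coordinate has $|\zeta_{\mathcal J}(y)|^2\ge m/64$.

Let $\Pi$ be the orthogonal projection onto the span of the possible values of $\zeta_{\mathcal J}(W)$. Its rank is at most $200n$, and
$$|\Pi\zeta|^2\ge|\zeta_{\mathcal J}(y)|^2-|\zeta_{\mathcal J}(G)|^2 .$$
For $\Sigma=\mathbb E[\zeta\zeta^\top\mathbf 1_{\rm typical}]$, this gives
$$\mathsf{Tr}(\Pi\Sigma)\ge\frac{(1-\delta)m}{64}-4\delta m\ge\frac m{100}.$$
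Consequently,
$$\mathbb E_P[\Psi\mid\theta]=\|\Sigma\|_{\mathsf F}^2\ge\frac{(m/100)^2}{200n}=\frac{C_0\,m}{2\cdot10^6}.$$
This implies (B) for large $C_0$. ∎

### B.4 Finishing the Proof

Fix $C_0$ so that Lemmas 2 and 4 hold and $Q(\text{not typical})\le\delta/200$. Let $\psi^{(i)}$ be the statistic of coordinate $i$. With $d'=\lfloor d/2\rfloor$, define
$$S=\frac1{\sqrt{d'}}\sum_{i=1}^{d'}\psi^{(i)},\qquad S'=\frac1{\sqrt{d'}}\sum_{i=d'+1}^{2d'}\psi^{(i)}.$$

**Part (a).** We may assume that $\mathsf{KL}(P\|Q)$ is below a small constant. Pinsker's inequality then gives $P(\text{not typical})\le\delta/100$. By Markov's inequality, $\theta$ is regular with probability at least $0.98$.

By (1) and Lemma 3, $\mathbb E_P\Psi\le2Am$. So (B) has probability at most $1/200$, and (A) has probability at least $0.97$. Lemma 1 now applies with $D=d'\,\mathbb E|\mu_\theta|^2\ge c\,dm\,\omega^{-4}$. It gives
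$$\mathsf{KL}(P\|Q)\ge c\min\{1,\ d^2m\,\omega^{-8}\},$$
which is (a).

**Part (b).** By the same argument, the single seed satisfies (A). Apply (1) with $\phi=\sum_i\langle\mu_\theta,\psi^{(i)}\rangle$. This gives $\mathsf{KL}(P\|Q)\ge d|\mu_\theta|^2/2\ge c\,dm\,\omega^{-4}$.

**Part (c).** Let $\Psi^+=\Psi+\langle\psi,\psi'\rangle^2$, so that $0\le\Psi^+\le20m^2$. Consider three events:

1. More than $\delta d/2$ coordinates are not typical.
2. The average of $\Psi^+$ over the $d'$ coordinate pairs $(i,i+d')$ exceeds $200Am$.
3. $\langle S,S'\rangle>10\sqrt m$.

By Lemma 3 and the Markov and Chebyshev inequalities, each has $Q$-probability at most $0.01$. We show that under $P$, given any $\theta$ with $n_\theta\le100n$, one of them has probability at least $0.99$.

If $\theta$ is not regular, the first event does, because $d\ge C$.

If $\mathbb E[\Psi^+\mid\theta]\ge400Am$, Chebyshev's inequality shows that the second event fails with probability at most
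$$\frac{80m^2}{d'\,\mathbb E[\Psi^+\mid\theta]}\le\frac m{5d'}.$$
This is at most $0.01$, because $d\ge Cn$.

In the remaining case (A) holds. The conditional covariance $\Gamma$ of $\psi$ satisfies $\|\Gamma\|_{\mathsf F}^2\le\mathbb E[\langle\psi,\psi'\rangle^2\mid\theta]\le400Am$. The statistic $\langle S,S'\rangle$ has conditional mean $D_\theta=d'|\mu_\theta|^2$ and conditional variance
$$\|\Gamma\|_{\mathsf F}^2+2d'\mu_\theta^\top\Gamma\mu_\theta\le C(m+\sqrt m\,D_\theta).$$
The hypothesis on $d$ makes $D_\theta/\sqrt m\ge c\,d\sqrt m\,\omega^{-4}$ as large as we wish. Chebyshev's inequality then gives the third event.

The union of the three events has $P$-probability at least $0.99^2$ and $Q$-probability at most $0.03$. This proves (c). ∎

### B.5 Proof of Proposition 1

Use the same construction with $h=h_0=\alpha$ and $m=T$. The condition on $K$ gives $\eta\omega^2\le1$. Lemma 2, item 1 of Lemma 3, and the bound $Q(|y_j|>\sqrt\omega)\le C/\omega$ need only this condition and small $h_0$. We may again assume that the divergence is small, so that $P(|y_j|>\sqrt\omega)\le10^{-3}$ for every $j$.

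The seed consists of the variables $H_i$ of all steps. With probability at least $1/2$, step $j$ has $H_i=0$ for all $i>K/2$. For such seeds, $y_j$ has an independent Gaussian summand of variance at least $\alpha$, so (4) holds.

Averaging over the seed gives $\mathbb E|\mu_{\theta,j}|\ge\omega^{-2}/100$. Hence $\mathbb E|\mu_\theta|^2\ge cT\omega^{-4}$. Apply Lemma 1 to $S$ and $S'$, which depend only on the coarse iterates. ∎

## C Proof of Theorem 2

### C.1 The Hard Potentials

Take $L=3/2$, $R=\sqrt{d/2}$ and $m=4n$. For a small constant $c_0$, let $h$ be $c_0s/m$, rounded down to a multiple of $\eta$ if $\eta>0$. We choose $c$ so that $\eta\le h/16$. Put $\tau'=2mh\le2c_0s$.

Let $u$ solve $u''+\gamma u'+u=0$ with $u(0)=0$ and $u'(0)=R$. For small $c_0$, we have $R/2\le u'\le R$ on $[0,\tau']$.

Let $I_j=[(2j-1)h,2jh]$ for $1\le j\le m$. Let $\mathcal I_j$ be the interval $u(I_j)$ enlarged by $Rh/8$ on each side. The intervals $\mathcal I_j$ are at distance at least $Rh/4$ from each other and from $0$.

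Put $a=Rh/20$. For each $\sigma\in\{\pm1\}^m$, we can therefore choose a smooth $\varphi_\sigma$ with
$$\varphi_\sigma(0)=0,\qquad|\varphi_\sigma|\le a,\qquad|\varphi_\sigma'|\le\tfrac12,\qquad\varphi_\sigma=a\sigma_j\ \text{ on }\mathcal I_j .$$
Let $F_\sigma(x)=\sum_if_\sigma(x_i)$, where $f_\sigma'(x)=x+\varphi_\sigma(x)$. Then $F_\sigma\in\mathcal F$.

Consider either of the first two coordinates. Let $E$ be the event that $|U_{\underline t}-u(t)|\le Rh/8$ for all $t\le\tau'$.

**Lemma 5.** For small $c_0$ and every $\sigma$, we have $Q(E^c)\le1/200$.

*Proof.* Let $\Delta=\sup_{t\le\tau'}|U_t-u(t)|$, so that $|U_{\underline t}-u(t)|\le\Delta+R\eta$. Subtracting the two equations of motion gives
$$V_t-u'(t)=-\gamma\big(U_t-u(t)\big)-\int_0^t\big(U_{\underline r}-u(r)+\varphi_\sigma(U_{\underline r})\big)dr+\varsigma B_t .$$
Integrate once more. Since $\tau'$ is small, the terms containing $\Delta$ can be absorbed, and
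$$\Delta\le C\tau'^2(R\eta+a)+C\tau'\sup_{t\le\tau'}|B_t| .$$
Because $s\le d/n^2$, we have $\tau'^{3/2}/(Rh)=2m\sqrt{\tau'}/R\le16\sqrt{c_0}$. Thus $\mathbb E\Delta\le C\sqrt{c_0}\,Rh$. Since $R\eta\le Rh/16$, Markov's inequality finishes the proof. ∎

### C.2 Finishing the Proof

For the same coordinate, define
$$S_j=\frac1{\sqrt{2\gamma h}}\Big(\big[V_t+\gamma U_t\big]_{t=(2j-1)h}^{t=2jh}+\int_{I_j}\big(U_{\underline t}+\varphi_\sigma(U_{\underline t})\big)dt\Big).$$
Under $Q$, these are normalized Brownian increments, so $S\sim\mathcal N(0,\mathbf I_m)$.

Write $S=\mathcal L(X)+\lambda z$, where $\lambda=a\sqrt{h/(2\gamma)}$ and $\lambda z$ is the contribution of $\varphi_\sigma$. The map $\mathcal L$ is linear and does not depend on $\sigma$. Moreover $z\in[-1,1]^m$, and $z=\sigma$ on $E$.

By Definition 1, $\mathbb E_P[\mathcal L(X)\mid\theta]$ lies in the span $\mathcal V_\theta$ of $\mathcal L(\mathbb E[\Xi\mid\theta])$ and the vectors $\mathcal L(w_i)$. This space has dimension at most $n_\theta+1$ and does not depend on $\sigma$. For $\sigma$ uniform and independent of $\theta$,
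$$\mathbb E\operatorname{dist}(\sigma,\mathcal V_\theta)^2=m-\mathbb E\dim\mathcal V_\theta\ge m/2 .$$

We may assume that the divergence is below a small constant for every $\sigma$. Lemma 5 and Pinsker's inequality then give $P(E^c)\le1/100$, so $\mathbb E_P|z-\sigma|^2\le m/25$. By the triangle and Jensen inequalities,
$$\Big(\mathbb E_{\sigma,\theta}\big|\mathbb E_P[S\mid\theta]\big|^2\Big)^{1/2}\ge\lambda\Big(\sqrt{m/2}-\sqrt{m/25}\Big)\ge\frac{\lambda\sqrt m}2 .$$
Hence $D\ge\lambda^2m/4$ for some $\sigma$.

The first two coordinates are i.i.d. under $Q$, and also under $P$ given $\theta$. Lemma 1 gives $\mathsf{KL}(P\|Q)\ge c\min\{1,\lambda^4m\}$. Finally, $\lambda^4m\ge cR^4h^6m\ge c\,s^6d^2/n^5$. ∎

## D Proofs of the Upper Bounds

### D.1 Bounding the Error of One Step

For a continuous martingale on $[0,\alpha]$ started at zero, write $M$ for its terminal value and $\langle M\rangle$ for its total quadratic variation. Put
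$$\mathcal E(M)=e^{M-\langle M\rangle/2},\qquad\mathcal R(M)=\mathcal E(M)-1-M .$$

**Lemma 6.** If $\|\langle M\rangle^{1/2}\|_{\mathsf{sg}}\le s\le1/32$, then $\|\mathcal R(M)\|_4\le Cs^2$ and $\|1/\mathcal E(M)\|_2\le C$.

*Proof.* For $|\lambda|\le1/(2s)$, Cauchy-Schwarz and $\mathbb E\,\mathcal E(2\lambda M)\le1$ give
$$\mathbb Ee^{\lambda M}\le\big(\mathbb Ee^{2\lambda^2\langle M\rangle}\big)^{1/2}\le\sqrt2 .$$
So $Y=M-\langle M\rangle/2$ satisfies $\mathbb Ee^{|Y|/(4s)}\le3$. Both claims follow, since $|\mathcal R(M)|\le Y^2e^{|Y|}+\langle M\rangle/2$ and $1/\mathcal E(M)\le e^{|Y|}$. ∎

Fix the state at the start of a step, and define
$$\beta_1=L\alpha^{3/2}|b(U_0)|\ \ \text{(overdamped)},\qquad\beta_1=\frac{L\alpha^{3/2}}{\sqrt\gamma}\big(|V_0|+\alpha|b(U_0)|\big)\ \ \text{(underdamped)}.$$
Put $\beta=\beta_0+\beta_1$.

**Lemma 7.** If $\beta_0\le c$, the path laws over one step satisfy $\mathsf{KL}(P\|Q)\le C\beta^4$.

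*Proof.* Let $P_0$ be the law of the process with the frozen drift $b(U_0)$, and let $B$ be its driving Brownian motion. All norms below are taken under $P_0$.

In the overdamped case, $U_t-U_{t'}=(t-t')b(U_0)+\varsigma(B_t-B_{t'})$. In the underdamped case, $\|V_t\|_{\mathsf{sg}}\le C(|V_0|+\alpha|b(U_0)|+\sqrt d)$. In both cases, with $r=|t-t'|/\alpha$,
$$\frac{\sqrt\alpha}\varsigma\,\|b(U_t)-b(U_{t'})\|_{\mathsf{sg}}\le C(\beta_0\sqrt r+\beta_1r).\tag{5}$$

*The densities.* Define
$$M=\frac1\varsigma\int_0^\alpha\langle b(U_{\underline t})-b(U_0),dB_t\rangle,\qquad M_I=\frac1{\varsigma p_I}\int_I\langle\Delta_I,dB_t\rangle .$$
By Girsanov's theorem, $Q$ and $P$ have densities $q=\mathcal E(M)$ and $p=\sum_Ip_I\mathcal E(M_I)$ with respect to $P_0$.

Level $\ell$ has $2^{\ell-1}$ intervals, and $\sum_{\ell\le J}2^{\ell-1}2^{-5\ell/4}\in[0.4,3]$. So $p_I$ is of order $2^{-5\ell/4}$ at level $\ell$. By (5) and Jensen's inequality,
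$$\|\langle M\rangle^{1/2}\|_{\mathsf{sg}}\le C\beta,\qquad\|\langle M_I\rangle^{1/2}\|_{\mathsf{sg}}\le s_\ell:=C\big(\beta_02^{\ell/4}+\beta_12^{-\ell/4}\big).\tag{6}$$
Since $2^J\le2\beta_0^{-2}$, we also have $s_\ell\le C(\sqrt{\beta_0}+\beta_1)$.

*The first-order term.* Let $t_\ell$ be $t$ rounded down to a multiple of $\alpha2^{-\ell}$. The intervals of level $\ell$ satisfy
$$\sum_I\Delta_I\mathbf 1_I(t)=b(U_{t_\ell})-b(U_{t_{\ell-1}}).$$
Summing over the levels gives
$$\bar M:=\sum_Ip_IM_I=\frac1\varsigma\int_0^\alpha\langle b(U_{t_J})-b(U_0),dB_t\rangle .$$
If $2^J=K$, then $\bar M=M$. Otherwise $2^{-J/2}\le\beta_0$. Since $|\underline t-t_J|\le\alpha2^{-J}$, the Burkholder-Davis-Gundy inequality and (5) give $\|\bar M-M\|_4\le C\beta2^{-J/2}\le C\beta^2$.

*Small $\beta_1$.* Suppose $\beta_1$ is below a small constant, so that Lemma 6 applies to $M$ and to every $M_I$. We have
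$$p-q=(\bar M-M)-\mathcal R(M)+\sum_Ip_I\mathcal R(M_I).$$
The intervals of one level are disjoint, so their terms $\mathcal R(M_I)$ are martingale differences. Burkholder's inequality and Lemma 6 give
$$\Big\|\sum_{I\text{ of level }\ell}p_I\mathcal R(M_I)\Big\|_4\le C\,2^{\ell/2}\,2^{-5\ell/4}\,s_\ell^2\le C\,2^{-\ell/4}\beta^2 .$$
Summing over $\ell$ gives $\|p-q\|_4\le C\beta^2$. Therefore
$$\mathsf{KL}(P\|Q)\le\mathbb E_{P_0}\frac{(p-q)^2}q\le\|p-q\|_4^2\,\|1/q\|_2\le C\beta^4 .$$

*Large $\beta_1$.* Now suppose $\beta_1\ge c$. Let $P_I$ be the law of the step given $I$. By convexity and Girsanov's theorem,
$$\mathsf{KL}(P\|Q)\le\sum_Ip_I\,\mathbb E_{P_I}\big[\langle M_I\rangle+\langle M\rangle\big].$$
The variable $\langle M_I\rangle$ is determined at time $t_I$, so it has the same law under $P_I$ and $P_0$.

Drive these two processes by the same noise. Their positions differ by at most $\varsigma\sqrt{|I|\langle M_I\rangle}$ in the overdamped case, and by at most $\alpha$ times this in the underdamped case. Since $L\alpha\le1$ in the first case and $L\alpha^2\le1$ in the second, $\mathbb E_{P_I}\langle M\rangle\le C(\beta^2+s_\ell^2)$. Thus $\mathsf{KL}(P\|Q)\le C(1+\beta_1^2)\le C\beta^4$. ∎

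Both processes are Markov at multiples of $\alpha$. The chain rule and Lemma 7 give
$$\mathsf{KL}(P\|Q)\le C\sum_{t=0}^{T-1}\big(\beta_0^4+\mathbb E_P\,\beta_1(X_{t\alpha})^4\big).\tag{7}$$
We also need the size of the total correction $\mathsf{Corr}=|I|\Delta_I/p_I$ in a step. By (6), conditionally on the starting state,
$$\|\mathsf{Corr}\|_4\le C\varsigma\sqrt\alpha\,\max_\ell2^{-\ell/2}s_\ell\le C\varsigma\sqrt\alpha\,\beta.\tag{8}$$

### D.2 Proof of Theorem 3

Let $\Phi=F-F(x^*)$, so that $|b|^2\le2L\Phi$. A step from $x$ ends at
$$X^+=x+\alpha b+\sqrt{2\alpha}\,Z+\mathsf{Corr},$$
where $b=b(x)$ and $Z\sim\mathcal N(0,\mathbf I)$. For $L\alpha\le1/6$, smoothness and Young's inequality give $0\le\Phi(X^+)\le\Phi(x)+\Upsilon$, where
$$\Upsilon=-\frac\alpha2|b|^2-\sqrt{2\alpha}\,\langle b,Z\rangle+3L\alpha|Z|^2+\frac2\alpha|\mathsf{Corr}|^2 .$$
We have $\beta^2\le2L^2\alpha^2(d+\alpha|b|^2)$. So (8) gives, for small $L\alpha$,
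$$\mathbb E\Upsilon\le-\frac\alpha4|b|^2+CL\alpha d,\qquad\mathbb E\Upsilon^2\le C\big(\alpha^2|b|^4+\alpha|b|^2+(L\alpha d)^2\big).$$
The first bound gives $\mathbb E\Phi(X_{t\alpha})\le\mathbb E\Phi(X_0)+CL\alpha d\,t$. The two bounds, together with $|b|^2\le2L\Phi$, give
$$\mathbb E\Phi(X^+)^2\le\Phi(x)^2-\frac\alpha{8L}|b|^4+CL\alpha d\,\Phi(x)+C(L\alpha d)^2 .$$
Summing over the steps,
$$\sum_{t<T}\mathbb E|b(X_{t\alpha})|^4\le\frac{CL}\alpha\Big(\mathbb E\Phi(X_0)^2+(L\alpha dT)^2\Big).$$
Substitute this into (7), using $\beta_1^4=L^4\alpha^6|b|^4$. ∎

### D.3 Proof of Theorem 4

The first claim is (7). For the second, take $L=3/2$ and $x^*=0$, so that $|b(U)|\le L|U|$. The increment of a step from $X$ has three parts:

- a deterministic part, of size at most $C\alpha|X|$;
- a correction, whose conditional $L^4$ norm is at most $C\alpha(\sqrt d+|X|)$ by (8);
- a centered Gaussian part, with covariance at most $C\alpha\mathbf I$.

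The Gaussian parts of different steps are independent, and $\alpha T\le2$. Therefore
$$\|X_{t\alpha}\|_4\le C\sqrt d+C\alpha\sum_{t'<t}\|X_{t'\alpha}\|_4 .$$
Grönwall's inequality gives $\|X_{t\alpha}\|_4\le C\sqrt d$. Substitute this into the first claim. ∎

### D.4 Proof of Corollary 1

For the lower bounds, take a small constant $c'$. Apply Theorem 1(a) with $n=\lfloor c'n_0/\log^{4/3}(d/\epsilon)\rfloor$, or Theorem 2 with $n=\lfloor c'n_0\rfloor$.

In the overdamped case, $n_0\le(d/\epsilon)^6$ gives $\Lambda\le C\log(d/\epsilon)$, and $n\ge\bar\tau^{4/3}$ once $\epsilon$ is small. In the underdamped case, $\epsilon\ge d^{-1/4}$ gives $n\le\sqrt d$, so $s=1$. In both cases, $N\ge n_0$ gives the condition on $\eta$, and the resulting divergence exceeds $\epsilon^2$.

For the upper bounds, take a large constant $C'$. If $N\le2C'n_0$, run LMC itself. Otherwise, take the largest admissible $\alpha\le\tau/(C'n_0)$, run $T=\lceil\tau/\alpha\rceil$ steps, and restrict the path to $[0,\tau]$. Then $\beta_0\le c$, and the cost is at most $3T=O(n_0)$.

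Theorem 3 bounds the overdamped divergence by
$$C\Big(\frac{\bar\tau^4d^2}{T^3}+\frac{\bar\tau^7d^2}{T^5}\Big),$$
which is at most $\epsilon^2$ because $\bar\tau\le(d/\epsilon)^4$. Theorem 4 bounds the underdamped divergence by $Cd^2/T^5\le\epsilon^2$. ∎
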